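\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{algo}[theorem]{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\hT}{\widehat{T}}
\newcommand{\tT}{\widetilde{T}}
\newcommand{\polylog}{\mathrm{polylog}}

\begin{document}
\title{Quantum Recommendation Systems by Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that the preferences of $m$ users about $n$ products form a matrix close to rank $k$, and that a random constant fraction of its entries is known. Kerenidis and Prakash showed that a quantum computer can then give most users a good recommendation in time $O(\mathrm{poly}(k)\polylog(mn))$.

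We give a short, self-contained proof of their theorem, with the same input model, the same $\sqrt{k}$ dependence of the running time, and slightly better error bounds. Our algorithm subtracts from a user's state the average of its first few images under a quantum walk. The analysis rests on two telescoping sums and one scalar moment estimate. It needs no phase estimation, no polynomial approximation, and no bound on the spectral norm of a random matrix.
\end{abstract}

\section{Introduction}

A recommendation system sees a few entries of a preference matrix $T$, whose rows are users and whose columns are products. When a user arrives, it must name a product that this user likes. The task is feasible if tastes are governed by a small number of factors, that is, if $T$ is close to a matrix of small rank $k$.

\paragraph*{Recommendations by projection.}
Kerenidis and Prakash \cite{KP} observed that it is enough to draw one sample from the user's row of a matrix $\tT$ close to $T$. Their $\tT$ is the observed matrix $\hT$ with its small singular values removed, and their proof has two substantial parts. To show that $\tT$ is close to $T$, they extend a theorem of Achlioptas and McSherry \cite{AM}, which depends on a spectral norm bound for random matrices. To sample from $\tT$, they find the eigenvalues of a quantum walk, run phase estimation, and compare the estimates with a threshold.

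\paragraph*{Recommendations by filtering.}
Both parts become easy once we stop asking for a threshold. We show that three norm inequalities are all that is needed from the projection, and we call any matrix satisfying them a \emph{filter}. A filter can be far from every projector, which leaves room to choose one that is easy to implement.

\subsection{Our results}

We prove the recommendation theorem of \cite{KP}, including its approximation guarantee, its bound on bad recommendations, its failure probability and its running time. The precise statement is Theorem~\ref{main}, and Section~\ref{compare} compares the parameters.

Let $W$ be the walk used in \cite{KP}, with its sign reversed, and let $Q$ be the isometry that embeds a vector into the space of the walk. Our filter is
\[
F=I-\frac1L\sum_{s=0}^{L-1}Q^tW^sQ ,
\]
with $L$ of order $\sqrt k$. The three inequalities follow from the definition of $W$, without diagonalizing it. They reduce the reconstruction error to the action of the sampling noise on $2m+k$ individual vectors, which we bound one at a time.

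The singular value estimation and threshold projection procedures of \cite{KP} have other applications. We bypass these two tools and do not reprove them.

\subsection{Comparisons with related work}

To our knowledge, the most direct previous quantum proof replaces phase estimation by the threshold projectors of Gily\'en, Su, Low and Wiebe \cite[Theorem 31]{GSLW}, which also close a small gap in the original implementation. These projectors require a polynomial approximation to a step function, the existence of signal processing phases for that polynomial, and a decomposition of the walk into invariant planes. Tang \cite{T} gave a classical algorithm with running time $\mathrm{poly}(k)\polylog(mn)$, later simplified and improved in \cite{CGLLTW,BT}. The classical algorithms have larger exponents and use matrix sketches, together with a perturbation or stability analysis. These works supply new ways to sample from the thresholded matrix, while the quality of the recommendations still comes from the analysis in \cite{KP,AM}. We replace both parts. The only outside results we use are the singular value decomposition and the inequalities of Cauchy--Schwarz, Jensen, Markov and Chernoff.

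Our ingredients have precedents. The model, the data structure, the factorization in Section~\ref{ds} and the counting argument in Section~\ref{model} are from \cite{KP}, and the walk goes back to Szegedy \cite{S}. The average of the powers of a unitary is the operator associated with outcome zero in phase estimation, as used for approximate reflections in \cite{MNRS}. We implement $F$ as a linear combination of unitaries \cite{CW}. Our two telescoping sums are those of the mean ergodic theorem and of the hybrid argument \cite{BBBV}. The identities to which we apply them also underlie the effective spectral gap lemma \cite{LMRSS}, and transducers \cite{BJY,ARZ} are an earlier way of removing phase estimation from walk algorithms. Our moment estimate adapts the usual proof of Khintchine's inequality. What we add is the observation that the plain average already suffices for recommendations, and a reconstruction bound for filters that avoids the spectral norm of the noise.

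Section 2 fixes notation. Section 3 passes from an approximation of $T$ to recommendations, and Section 4 shows that every filter gives such an approximation. Section 5 constructs and implements our filter. Section 6 puts the pieces together.

\section{Preliminaries}

\subsection{Linear algebra}
All matrices are real. We write $A^t$ for the transpose, $A_i$ for the $i$-th row viewed as a column vector, $\norm{A}$ for the operator norm and $\norm{A}_F$ for the Frobenius norm. We often use $\norm{XY}_F\le\norm{X}_F\norm{Y}$. An isometry is a matrix $Q$ with $Q^tQ=I$. For $T\in\R^{m\times n}$ and $1\le k\le\min(m,n)$, the best rank-$k$ approximation is $T_k=\Pi T$, where $\Pi=\sum_{\ell=1}^k u_\ell u_\ell^t$ and the $u_\ell$ are the top left singular vectors of $T$. Throughout, $d=\max(m,n)$.

\subsection{Quantum information}
For $x\neq0$ let $\ket{x}=\sum_j x_j\ket{j}/\norm{x}$. A \emph{sample from $x$} is an index $j$ drawn with probability $x_j^2/\norm{x}^2$, which is what a measurement of $\ket{x}$ returns. As in \cite{KP}, an algorithm may query a classical memory in superposition, and rotations by angles computed from this memory are treated as exact.

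\section{The recommendation model}\label{model}

\subsection{Preferences and observations}
The preference matrix is a nonzero $T\in\{0,1\}^{m\times n}$. The pair $(i,j)$ is \emph{good} if $T_{ij}=1$ and \emph{bad} otherwise. The system holds a \emph{subsample} $\hT$ with parameter $p\in(0,1]$. Its entries are independent, and $\hT_{ij}$ equals $T_{ij}/p$ with probability $p$ and $0$ otherwise. For $\gamma>0$, user $i$ is \emph{$\gamma$-typical} if
\[
\frac{1}{1+\gamma}\cdot\frac{\norm{T}_F^2}{m}\le\norm{T_i}^2\le(1+\gamma)\frac{\norm{T}_F^2}{m}.
\]

\subsection{From approximations to recommendations}
Following \cite{KP}, we recommend by sampling from a matrix close to $T$. Closeness is measured on all entries, so the system has to recover unobserved preferences and cannot merely repeat the observed ones.

\begin{lemma}\label{rec}
Let $\norm{T-\tT}_F\le\rho\norm{T}_F$, and suppose that at least $(1-\zeta)m$ users are $\gamma$-typical. Let $0<\delta<1-\zeta$ be such that $c=1/\sqrt{1+\gamma}-\rho/\sqrt\delta$ is positive. There is a set $S'$ of at least $(1-\delta-\zeta)m$ typical users such that $\norm{\tT_i}^2\ge c^2\norm{T}_F^2/m$ for all $i\in S'$. If $i$ is uniform in $S'$ and $j$ is a sample from $\tT_i$, then
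\[
\Pr[(i,j)\text{ bad}]\le\frac{\rho^2}{c^2(1-\delta-\zeta)}.
\]
\end{lemma}

\begin{proof}
At most $\delta m$ users have $\norm{T_i-\tT_i}^2>\rho^2\norm{T}_F^2/(\delta m)$. Let $S'$ consist of the remaining typical users. The triangle inequality gives the lower bound on $\norm{\tT_i}$. Since $T$ vanishes on bad pairs, a sample from $\tT_i$ is bad with probability at most $\norm{T_i-\tT_i}^2/\norm{\tT_i}^2$. These ratios sum over $S'$ to at most $\rho^2m/c^2$, and we divide by $|S'|$.
\end{proof}

\section{Matrix sampling with filters}

We now describe the approximations of $T$ from which we will sample.

\begin{defn}
A matrix $F\in\R^{n\times n}$ is a \emph{$\lambda$-filter} for $A\in\R^{m\times n}$ if
\[
\norm{I-F}\le1,\qquad \norm{(I-F)A^t}\le1/\lambda,\qquad \norm{Fx}\le2\lambda\norm{Ax}\quad\text{for all }x\in\R^n.
\]
\end{defn}

The second condition says that $F$ nearly preserves the directions in which $A$ is large. The third says that $F$ nearly annihilates the vectors that $A$ nearly annihilates. One example is a projector onto a set of right singular vectors that contains all those with singular value at least $1/\lambda$ and none below $1/(2\lambda)$. This section therefore also covers the projection used in \cite{KP}.

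Let $E=\hT-T$ be the sampling noise. We only need to know how it acts on one fixed vector.

\begin{lemma}\label{noise}
Let $T$ be any $0/1$ matrix with at most $d$ rows, and let $E=\hT-T$. For every fixed vector $x$,
\[
\Pr\left[\norm{Ex}^2>\frac{8d}{p}\norm{x}^2\right]\le e^{-pd}.
\]
\end{lemma}

\begin{proof}
Assume $\norm{x}=1$. Fix a row $i$, and let $X=p\langle E_i,x\rangle$, which has mean zero. If $X'$ is an independent copy, Jensen's inequality gives $\Ex X^{2q}\le\Ex(X-X')^{2q}$ for every integer $q\ge1$. We have $X-X'=\sum_jx_jy_j$, where the $y_j\in\{0,\pm1\}$ are independent, symmetric, and nonzero with probability at most $2p$.

Compare this sum with the standard Gaussian $g=\sum_jx_jg_j$, where the $g_j$ are independent standard Gaussians. When the $2q$-th powers are expanded, only monomials with all exponents even contribute to the expectations, and their coefficients are nonnegative. Each such monomial has expectation at most $2p$ in the $y_j$ and at least $1$ in the $g_j$. Hence $\Ex X^{2q}\le2p\,\Ex g^{2q}$. Summing the exponential series,
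\[
\Ex e^{X^2/4}\le1+2p\,(\Ex e^{g^2/4}-1)=1+2p(\sqrt2-1)\le e^p.
\]
The rows are independent, so $\Ex\exp(p^2\norm{Ex}^2/4)\le e^{pd}$. Apply Markov's inequality at the level $e^{2pd}$.
\end{proof}

\begin{theorem}\label{approx}
Let $0<\epsilon\le1$ and $\lambda=\sqrt{2k/p}\,/\epsilon$. Suppose that
\begin{equation}\label{hyp}
\norm{T-T_k}_F\le\epsilon\norm{T}_F\qquad\text{and}\qquad p\ge\frac{15\sqrt{dk}}{\epsilon^2\norm{T}_F}.
\end{equation}
With probability at least $1-5de^{-pd}$, we have $0<\norm{\hT}_F^2\le2\norm{T}_F^2/p$, and every $\lambda$-filter $F$ for $A=\hT/\norm{\hT}_F$ satisfies
\[
\norm{T-\hT F^t}_F\le3\epsilon\norm{T}_F.
\]
\end{theorem}

\begin{proof}
The variable $p^2\norm{\hT}_F^2$ is binomial with mean $\mu=p\norm{T}_F^2$, and $\mu\ge3pd$ by \eqref{hyp}. It vanishes with probability at most $e^{-\mu}$. By the Chernoff bound it exceeds $2\mu$ with probability at most $e^{-\mu/3}$. So the bounds on $\norm{\hT}_F$ fail with probability at most $2e^{-pd}$.

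Each of the following $k+2m$ inequalities fails with probability at most $e^{-pd}$:
\[
\norm{E^tu_\ell}^2\le\frac{8d}{p},\qquad
\norm{E_i}^2\le\frac{8d}{p},\qquad
\sum_{i'\ne i}\langle E_{i'},\hT_i\rangle^2\le\frac{8d}{p}\norm{\hT_i}^2 .
\]
For the first two, apply Lemma~\ref{noise} to $T^t$, with $x=u_\ell$ or with $x$ the $i$-th standard basis vector. For the third, condition on row $i$ and apply the lemma to the other rows with $x=\hT_i$. Since $k+2m+2\le5d$, all these events hold together with the stated probability, and we assume that they do.

By Cauchy--Schwarz and the second inequality, the missing term $\langle E_i,\hT_i\rangle^2$ in the third is also at most $(8d/p)\norm{\hT_i}^2$. Summing over $\ell$ and over $i$ gives
\begin{equation}\label{two}
\norm{\Pi E}_F\le\sqrt{8kd/p},\qquad\norm{EA^t}_F\le4\sqrt{d/p}.
\end{equation}
Put $G=I-F$. Then $T-\hT F^t=TG^t-EF^t$ and $T_k=\Pi\hT-\Pi E$, so
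\[
T-\hT F^t=(T-T_k)G^t+\Pi\hT G^t-\Pi EG^t-EF^t.
\]
We bound the four terms using the filter conditions, the last of which is applied to each row of $E$:
\begin{align*}
\norm{(T-T_k)G^t}_F&\le\epsilon\norm{T}_F,\\
\norm{\Pi\hT G^t}_F&\le\norm{\Pi}_F\norm{\hT G^t}\le\sqrt k\,\norm{\hT}_F/\lambda\le\epsilon\norm{T}_F,\\
\norm{\Pi EG^t}_F&\le\norm{\Pi E}_F\le2\sqrt2\,\sqrt{kd}/(p\epsilon),\\
\norm{EF^t}_F&\le2\lambda\norm{EA^t}_F\le8\sqrt2\,\sqrt{kd}/(p\epsilon).
\end{align*}
The last two lines use \eqref{two}. Since $10\sqrt2<15$, they add up to at most $\epsilon\norm{T}_F$ by \eqref{hyp}.
\end{proof}

\section{Quantum filters in polylogarithmic time}

In this section $\hT$ is any nonzero subsample and $A=\hT/\norm{\hT}_F$.

\subsection{The data structure}\label{ds}
Let $\ket{a}=\sum_i\norm{A_i}\ket{i}$, which is a unit vector, and set $\ket{A_i}=\ket{0}$ when $A_i=0$. We store $\hT$ in the tree structure of \cite{KP}. Its properties are as follows, and the appendix contains the short proof.

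\begin{lemma}\label{data}
A subsample with $w$ nonzero entries, arriving in any order, can be stored in space $O(w\log^2(mn))$ and in time $O(\log^2(mn))$ per entry. Quantum access to this memory allows one to implement unitaries
\[
U:\ket{i}\ket{0}\mapsto\ket{i}\ket{A_i},\qquad V:\ket{0}\mapsto\ket{a},
\]
and their inverses, in time $\polylog(mn)$.
\end{lemma}

Define isometries $P:\R^m\to\R^{mn}$ and $Q:\R^n\to\R^{mn}$ by $P\ket{i}=\ket{i}\ket{A_i}$ and $Q\ket{j}=\ket{a}\ket{j}$. The inner product of these two states is $A_{ij}$, so $P^tQ=A$. The walk is the orthogonal matrix
\[
W=(I-2PP^t)(2QQ^t-I).
\]
Each factor is, up to sign, a reflection about $\ket{0}$ in one register, conjugated by $U$ or by $V$. Hence a controlled application of $W$ takes time $\polylog(mn)$.

\subsection{Averaging the walk}

\begin{lemma}\label{filter}
For every integer $L$ with $\lambda\le L\le2\lambda$, the matrix $F=I-\frac1L\sum_{s=0}^{L-1}Q^tW^sQ$ is a $\lambda$-filter for $A$.
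\end{lemma}

\begin{proof}
The matrix $I-F$ is an average of contractions, so $\norm{I-F}\le1$. From $(2QQ^t-I)Q=Q$ and $(I-2PP^t)P=-P$ we obtain
\[
(I-W^{-1})P=2QA^t,\qquad(I-W)Q=2PA.
\]
The first identity gives
\[
(I-F)A^t=\frac1{2L}\,Q^t\sum_{s=0}^{L-1}(W^s-W^{s-1})P=\frac1{2L}\,Q^t(W^{L-1}-W^{-1})P,
\]
which has norm at most $1/L\le1/\lambda$. The second gives $(I-W^s)Qx=2\sum_{r=0}^{s-1}W^rPAx$, and therefore
\[
\norm{Fx}\le\frac1L\sum_{s=0}^{L-1}\norm{(I-W^s)Qx}\le\frac1L\sum_{s=0}^{L-1}2s\norm{Ax}\le2\lambda\norm{Ax}.\qedhere
\]
\end{proof}

\subsection{Sampling from a filtered vector}
Let $L$ be a power of two. In addition to the user and product registers on which $W$ acts, we use a control register holding $b\in\{0,1\}$ and $s\in\{0,\dots,L-1\}$.

\begin{algo}[Quantum filtering]\label{alg}
The input is $L$ and a procedure that prepares $\ket{x}$ in time $\polylog(mn)$. Repeat the following round until it produces an output.
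\begin{enumerate}
\item Prepare $\frac1{\sqrt{2L}}\sum_{b,s}\ket{b,s}\ket{a}\ket{x}$, using Hadamard gates and $V$.
\item Controlled on $b=1$ and on $s$, apply $-W^s$.
\item Apply Hadamard gates to the control register and $V^{-1}$ to the user register.
\item Measure all registers. If the control and user registers are zero, output the product.
\end{enumerate}
\end{algo}

\begin{lemma}\label{circuit}
A round takes time $O(L\,\polylog(mn))$ and produces an output with probability $\norm{Fx}^2/(4\norm{x}^2)$. The output is an exact sample from $Fx$.
\end{lemma}

\begin{proof}
Step 2 uses $L-1$ controlled applications of $W$. After step 3, the component in which the control and user registers are zero is
\[
\frac1{2L}\sum_{s=0}^{L-1}Q^t(I-W^s)Q\ket{x}=\frac12F\ket{x}.\qedhere
\]
\end{proof}

\section{The quantum recommendation system}

\begin{algo}[Quantum recommendation]\label{recalg}
The input is a stored subsample $\hT$, the parameters $k,\epsilon,p$, and a user $i$. If $\hT_i=0$, report failure. Otherwise run Algorithm~\ref{alg} with $x=\hT_i$, prepared using $U$, and with $L$ the least power of two that is at least $\lambda=\sqrt{2k/p}\,/\epsilon$.
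\end{algo}

Let $\tT=\hT F^t$, where $F$ is the filter of Lemma~\ref{filter}. Its rows are $\tT_i=F\hT_i$. By Lemma~\ref{circuit}, whenever $\tT_i\ne0$ the algorithm returns a sample from $\tT_i$. Each round takes time $O(\epsilon^{-1}\sqrt{k/p}\;\polylog(mn))$, and the expected number of rounds is
\[
R_i=4\norm{\hT_i}^2/\norm{\tT_i}^2.
\]

\begin{theorem}\label{main}
Let $0<\epsilon\le1$ and assume \eqref{hyp}. With probability at least $1-5de^{-pd}$ over the subsample,
\[
\norm{T-\tT}_F\le3\epsilon\norm{T}_F,
\]
and the following holds. Suppose that at least $(1-\zeta)m$ users are $\gamma$-typical, that $0<\delta<1-\zeta$, and that $c=1/\sqrt{1+\gamma}-3\epsilon/\sqrt\delta>0$. Then there is a set $S'$ of at least $(1-\delta-\zeta)m$ typical users such that:
\begin{enumerate}
\item[(i)] For a uniformly random user in $S'$, Algorithm~\ref{recalg} gives a bad recommendation with probability at most
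\[
\frac{9\epsilon^2}{c^2(1-\delta-\zeta)}.
\]
\item[(ii)] Every $i\in S'$ has $R_i\le4(1+\gamma)/(p^2c^2)$. For each $\xi\in(0,1)$, at least $(1-\xi)|S'|$ of these users also have $R_i\le8/(\xi pc^2(1-\delta-\zeta))$.
\end{enumerate}
In particular, for constant $p,\epsilon,\gamma,\delta$, the expected running time is $O(\sqrt k\,\polylog(mn))$ for every user in $S'$.
\end{theorem}

\subsection{Analysis}

\paragraph{Correctness.}
Since $\lambda\ge1$, we have $\lambda\le L\le2\lambda$, so $F$ is a $\lambda$-filter by Lemma~\ref{filter}. We work on the event of Theorem~\ref{approx}, which gives the bound on $\norm{T-\tT}_F$. Lemma~\ref{rec} with $\rho=3\epsilon$ then provides $S'$ and proves (i).

\paragraph{Expected running time.}
For $i\in S'$, Lemma~\ref{rec} gives
\[
R_i\le\frac{4m\norm{\hT_i}^2}{c^2\norm{T}_F^2}.
\]
The first bound in (ii) follows because $\norm{\hT_i}\le\norm{T_i}/p$ and $i$ is typical. Since $\norm{\hT}_F^2\le2\norm{T}_F^2/p$, the average of $R_i$ over $S'$ is at most $8/(pc^2(1-\delta-\zeta))$. Markov's inequality gives the second bound, and Theorem~\ref{main} is proved. \qed

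\medskip
The rounds are independent. Stopping after $O(\log n)$ times the bound in (ii) therefore gives a worst-case running time, at the price of a failure probability $1/\mathrm{poly}(n)$.

\subsection{Recovering the original parameters}\label{compare}

\paragraph{Hypotheses.}
The sampling assumption in \cite{KP} is $p\ge36\sqrt2\,\sqrt{nk}/(\epsilon^3\norm{T}_F)$, and $p$ is taken to be constant for the running time. This implies our assumption on $p$ when $m\le n$, the convention inherited from \cite{AM}, and indeed whenever $m\le11n/\epsilon^2$.

Some restriction on $m$ is necessary in the original statement. Take $n=k=2$ and $p=1/2$, and let each user like exactly one product, chosen uniformly and independently. All users are typical, $T=T_k$, and the inequality above holds for any fixed $\epsilon$ once $m$ is large. Yet about half the rows of $\hT$ are zero, and for these users an algorithm reading $\hT$ can only guess. This is why \eqref{hyp} involves $d$.

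\paragraph{Conclusions.}
The approximation error in \cite{KP} is $9\epsilon\norm{T}_F$, and the bound on bad recommendations is
\[
\frac{\bigl(9\epsilon(1+9\epsilon)/(1-9\epsilon)\bigr)^2}{\bigl(1/\sqrt{1+\gamma}-9\epsilon/\sqrt\delta\bigr)^2(1-\delta-\zeta)}.
\]
Its derivation requires $9\epsilon/\sqrt\delta<1/\sqrt{1+\gamma}$, and hence $\epsilon<1/9$. Both of our bounds are smaller throughout this range. Our expected time has the same form as theirs, namely $\epsilon^{-1}\sqrt{k/p}\;\polylog(mn)$ times $\norm{\hT_i}^2/\norm{\tT_i}^2$. For constant parameters our bound holds for all of $S'$, with no exceptional fraction $\xi$.

Finally, the sampling assumption of \cite{KP}, together with $\epsilon<1/9$ and $\norm{T}_F\le\sqrt{nd}$, gives $pd\ge37000\sqrt d$. Since $\log_2d\le5d^{1/8}$ and $\ln(5d)\le2\sqrt d$, our failure probability $5de^{-pd}$ is below their $\exp(-19(\log n)^4)$.

\begin{thebibliography}{99}
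\bibitem{AM} D. Achlioptas and F. McSherry. Fast computation of low-rank matrix approximations. \emph{J. ACM} 54(2), 2007. Preliminary version in STOC 2001.
\bibitem{ARZ} S. Apers, J. Roland and Y. Zhang. Elfs, transducers and quantum walks. arXiv:2605.30013.
\bibitem{BT} A. Bakshi and E. Tang. An improved classical singular value transformation for quantum machine learning. SODA 2024. arXiv:2303.01492.
\bibitem{BJY} A. Belovs, S. Jeffery and D. Yolcu. Taming quantum time complexity. arXiv:2311.15873.
\bibitem{BBBV} C. Bennett, E. Bernstein, G. Brassard and U. Vazirani. Strengths and weaknesses of quantum computing. \emph{SIAM J. Comput.} 26(5), 1997.
\bibitem{CGLLTW} N.-H. Chia, A. Gily\'en, T. Li, H.-H. Lin, E. Tang and C. Wang. Sampling-based sublinear low-rank matrix arithmetic framework for dequantizing quantum machine learning. STOC 2020. arXiv:1910.06151.
\bibitem{CW} A. Childs and N. Wiebe. Hamiltonian simulation using linear combinations of unitary operations. \emph{Quantum Inf. Comput.} 12, 2012.
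\bibitem{GSLW} A. Gily\'en, Y. Su, G. H. Low and N. Wiebe. Quantum singular value transformation and beyond. STOC 2019. Numbering as in arXiv:1806.01838.
\bibitem{GR} L. Grover and T. Rudolph. Creating superpositions that correspond to efficiently integrable probability distributions. arXiv:quant-ph/0208112.
\bibitem{KP} I. Kerenidis and A. Prakash. Quantum recommendation systems. ITCS 2017. arXiv:1603.08675.
\bibitem{LMRSS} T. Lee, R. Mittal, B. Reichardt, R. \v{S}palek and M. Szegedy. Quantum query complexity of state conversion. FOCS 2011.
\bibitem{MNRS} F. Magniez, A. Nayak, J. Roland and M. Santha. Search via quantum walk. \emph{SIAM J. Comput.} 40(1), 2011.
\bibitem{S} M. Szegedy. Quantum speed-up of Markov chain based algorithms. FOCS 2004.
\bibitem{T} E. Tang. A quantum-inspired classical algorithm for recommendation systems. STOC 2019. arXiv:1807.04271.
\end{thebibliography}

\appendix
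\section{The data structure}

All nonzero entries of $\hT$ equal $1/p$, so the sums of squares stored in \cite{KP} are just rescaled counts. The state preparation is that of \cite{GR}.

\begin{proof}[Proof of Lemma~\ref{data}]
Number users and products from $0$. Write a pair $(i,j)$ as a string of $\lceil\log_2m\rceil+\lceil\log_2n\rceil$ bits, with $i$ first. For a prefix $z$, let $N(z)$ be the number of nonzero entries of $\hT$ whose string begins with $z$. Store the nonzero counts in a binary tree indexed by prefixes. An insertion creates or increments $O(\log(mn))$ nodes of $O(\log(mn))$ bits each, which gives the time and space bounds.

Consider the following operation on a qubit whose predecessors hold the string $z$. Look up $N(z0)$ and $N(z1)$, apply the rotation
\[
\ket{0}\mapsto\sqrt{N(z0)/N(z)}\,\ket{0}+\sqrt{N(z1)/N(z)}\,\ket{1},
\]
and undo the lookup. If $N(z)=0$, use the identity instead of the rotation. This takes time $\polylog(mn)$.

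Let $V$ perform the operation on the user qubits in order. The intermediate counts cancel, so $\ket{i}$ receives amplitude $\sqrt{N(i)/w}=\norm{A_i}$. Let $U$ perform it on the product qubits in order, with $i$ as the start of the prefix. If $N(i)>0$, then $\ket{j}$ receives amplitude $\sqrt{N(ij)/N(i)}=A_{ij}/\norm{A_i}$. If $N(i)=0$, the register stays in $\ket{0}$. Running the circuits backwards gives the inverses.
\end{proof}

\end{document}
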